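# Exactly When Can Autonomous Vehicles Worsen Traffic Equilibria? Common-Origin and Round-Trip Demand in Two-Way Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Autonomous vehicles raise the capacity of the roads they use, yet they can increase total delay under selfish routing. We call a network with given degrees of capacity asymmetry *safe* if replacing a common fraction of all vehicles by autonomous ones never increases social delay, for any BPR delays, nonnegative demands and Wardrop equilibrium. We give necessary and sufficient conditions for safety.

For a single origin–destination (O/D) pair, we prove that an autonomous vehicle is worth between $\rho_-$ and $\rho_+$ regular vehicles, where $\rho_\pm$ are the extreme alternating sums of the asymmetries along a route across a minimal cut. Both constants are optimal in every acyclic or two-way network. Such a network is safe exactly when $\rho_+\le1$, and deciding this is coNP-complete. The criterion extends to many O/D pairs with a common origin. For two-way networks with any set of O/D pairs closed under reversal, we prove that safety holds if and only if every block that carries traffic is either homogeneous, or series–parallel with a single pair of terminals.

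## 1 Introduction

Platoons of connected vehicles travel at short headways and can multiply the capacity of a road [1]. Lazar, Coogan and Pedarsani modeled this effect for roads shared by regular and autonomous vehicles, and bounded the resulting price of anarchy [2]. In their model, an autonomous vehicle on link $l$ takes up the room of $\mu_l\le1$ regular vehicles. The number $\mu_l$ is called the degree of capacity asymmetry.

Mehr and Horowitz [3] asked whether these local gains survive selfish route choice. They proved that they do when there is one O/D pair and all $\mu_l$ are equal. They gave examples in which autonomy increases delay when either assumption is dropped, and bounded the increase in homogeneous networks. This leaves open which networks are exposed to the paradox.

The literature on Braess's paradox gives three kinds of partial answers. Topological results identify structures that are immune to *every* cost reduction or link addition [4, 5, 6], or whose loads are monotone in demand [7]. They do not use the sizes of the capacity gains, and so cannot explain why equal gains are harmless in a Wheatstone network. Sensitivity results [8, 9] test one equilibrium with known delay functions. Finally, particular upgrades, such as uniform scaling, have been shown to be harmless in related models [10, 11]. Recent work on mixed autonomy gives sufficient conditions for improvement or deterioration when autonomous vehicles are altruistic and leave capacities unchanged [12]. We are not aware of an earlier necessary and sufficient condition in terms of the network and its asymmetries.

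In this paper, we obtain such conditions. A network is *two-way* if each road can be traveled in both directions.

- For one O/D pair, we bound every mixed equilibrium between two equilibria without autonomy. The bounds are optimal for each individual acyclic or two-way network (Theorem 1). For these networks we determine when autonomy can hurt, when social delay is unique, and when *additional* autonomous traffic can speed everyone up. Testing safety is coNP-complete (Theorem 2).
- For acyclic or two-way networks with a common origin, we characterize safety by explicit linear inequalities. When they hold, no O/D pair is worse off, however unevenly autonomy is adopted (Theorem 3).
- For two-way networks in which each O/D pair comes with its return pair, as in a full O/D matrix, we prove that homogeneity and series–parallel structure are the only sources of safety (Theorem 4).

Section 2 presents the model and Section 3 recalls the results that we use. Section 4 derives a necessary condition valid in all networks. Sections 5 and 6 treat single and multiple O/D pairs. Section 7 concludes.

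## 2 Nonatomic Selfish Routing

A network $G=(N,L,W)$ is a finite loopless directed multigraph with a set $W$ of O/D pairs. A *route* is a simple directed path joining an O/D pair. We assume that each pair has a route and each node lies on a route. In a two-way network, the links are grouped into opposite pairs called *roads*. The two links of a road have separate flows and parameters.

Pair $w$ has demand $r_w\ge0$, of which a fraction $\alpha_w\in[0,1]$ is autonomous. A flow $f$ places regular and autonomous amounts $f^r_p,f^a_p\ge0$ on each route $p$ and meets these demands. Its link flows are $f^r_l$ and $f^a_l$.

Products and quotients of link vectors are taken coordinatewise. For a link vector $y$, we write $y(p)=\sum_{l\in p}y_l$. A route flow that appears in a formula with link vectors stands for its vector of link flows.

### 2.1 Delays and Wardrop Equilibrium

Let $m_l$ and $M_l\ge m_l$ be the capacities of link $l$ under fully regular and fully autonomous traffic. Put
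$$\mu_l=m_l/M_l\in(0,1],\qquad g_l=1-\mu_l .$$
We call $g_l$ the *gain* of the link. As in [3], the *load* and the Bureau of Public Roads (BPR) delay of link $l$ are
$$z_l=f_l^r+\mu_lf_l^a,\qquad e_l(z_l)=a_l\big(1+\gamma_l(z_l/m_l)^{\beta_l}\big).$$
The numbers $\gamma_l,\beta_l>0$ are arbitrary but fixed, for example $0.15$ and $4$. "For all delays" means for all $a_l,m_l>0$, with $M_l=m_l/\mu_l$.

Let $e_w(f)$ be the least delay of a route of $w$. A flow is an *equilibrium* if every used route of every pair $w$ has delay $e_w(f)$. Its social delay is $J(f)=\sum_wr_we_w(f)$. We write $e^o_w$ and $J^o$ for the equilibrium values with the same demands and no autonomy.

### 2.2 Safety

The autonomy fraction is *common* if $\alpha_w=\alpha$ for all $w$. A flow is then *proportional* if every route carries the autonomous share $\alpha$. Proportional equilibria are the equilibria of a single-class game with delays $y\mapsto e_l((1-\alpha g_l)y)$.

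**Definition 1.** The pair $(G,\mu)$ is *safe* if $J(f)\le J^o$ for all delays, demands, common fractions and equilibria $f$. It is *strongly safe* if this also holds when $\alpha_w$ depends on $w$. It is *weakly safe* if it holds for proportional equilibria.

### 2.3 Blocks

Connectivity always refers to the underlying undirected graph, whose edges in a two-way network are the roads. A *block* is a maximal 2-connected subgraph or a bridge.

All routes of an O/D pair cross the same blocks, with the same entry and exit nodes. Conversely, any choice of paths through these blocks gives a route. Thus a flow is an equilibrium exactly when it induces one on each block, and social delay is additive over blocks. An unordered entry–exit pair is a *terminal pair* of its block. Blocks without terminal pairs carry no traffic and are ignored.

## 3 Prior Work

**Proposition 1** ([13, 14, 15]). *An equilibrium always exists. With one class of vehicles, the delays $e_w$ are the same in all equilibria. If there is also only one O/D pair, its delay $\tilde e(R)$ is nondecreasing in the demand $R$.*

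We set $\tilde e(R)=\tilde e(0)$ for $R<0$. The following identity is the one that we generalize.

**Proposition 2** ([3], proof of Theorem 1). *If there is one O/D pair and $\mu_l=\mu$ on all links, then every equilibrium satisfies $J(f)=r\,\tilde e\big((1-\alpha+\alpha\mu)r\big)$.*

A *Wheatstone* for terminals $s,t$ is a subdivision of the undirected graph with edges $AB,AC,BC,BD,CD$. It comes with two disjoint paths, called *stems*, from $s$ to $A$ and from $D$ to $t$. The stems may be single nodes, and they meet the subdivision only at $A$ and $D$.

**Proposition 3** ([16, 4]). *Suppose that every edge of an undirected graph lies on an $s$–$t$ path. The graph contains no Wheatstone for $s,t$ if and only if no edge is traversed in opposite directions by two $s$–$t$ paths. These graphs are the series–parallel graphs with terminals $s,t$.*

## 4 A Necessary Condition in General Networks

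A *configuration* consists of positive link lengths $c$ and a subset of the O/D pairs. The other pairs get zero demand. In this section, all flows use only the $c$-shortest routes of the chosen pairs.

A link vector $v$ is a *tension* if $v(p)$ has the same value, denoted $v(w)$, on all shortest routes of each chosen pair $w$. Following Rockafellar's terminology [17], a nonzero tension $v$ is *elementary* if every tension supported within its support is a multiple of $v$. It is *mixed* if $v(w)>0>v(w')$ for some $w,w'$.

A *rerouting* is a signed route flow whose total is zero for each pair. The link vectors of reroutings form a space $\mathcal R$, and the tensions form $\mathcal R^\perp$. The next three lemmas turn elementary tensions into equilibria.

**Lemma 1.** *Let $v$ be elementary. For each $\eta\in(0,1]$, there are linear maps that assign to a link vector $u$ a rerouting $k^\eta(u)$ and a tension $v^\eta(u)$, such that $u+k^\eta(u)$ and $v^\eta(u)$ have the same sign on every link, and*
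$$\lim_{\eta\to0}v^\eta(u)=\frac{\langle v,u\rangle}{\langle v,v\rangle}\,v .$$

*Proof.* Let $\omega_l=1$ on the support of $v$ and $\omega_l=\eta$ elsewhere. Let $h$ minimize $\sum_l\omega_lh_l^2$ over $u+\mathcal R$. Then $h$ is linear in $u$, and $v^\eta(u):=\omega h$ lies in $\mathcal R^\perp$. Lift $h-u$ linearly to a rerouting $k^\eta(u)$.

Since $\sum_l\omega_lh_l^2\le\|u\|^2$, the vector $\omega h$ stays bounded, and its entries outside the support of $v$ have size at most $\sqrt\eta\|u\|$. Every limit point is therefore a multiple of $v$. The multiple is determined by $\langle v,\omega h\rangle=\langle v,h\rangle=\langle v,u\rangle$. ∎

**Lemma 2.** *Let $f,f'$ be flows, possibly with different demands, and let $z,z'$ be their loads. Suppose that $z'-z$ has the same sign as a tension $v'$ on every link. Then there are delays and an $\varepsilon>0$ such that both flows are equilibria and $e_w(f')-e_w(f)=\varepsilon v'(w)$ for every chosen pair.*

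*Proof.* Put $b_l=\varepsilon v'_l/\big((z_l')^{\beta_l}-z_l^{\beta_l}\big)$ if $z'_l\ne z_l$, and $b_l=\varepsilon$ otherwise. Put $a_l=c_l-b_lz_l^{\beta_l}$. Both are positive for small $\varepsilon$, so $a_l+b_ly^{\beta_l}$ is a BPR delay for a suitable $m_l$.

The link delays are $c$ under $f$ and $c+\varepsilon v'$ under $f'$. Since $v'$ is a tension, these two vectors have the same shortest routes for small $\varepsilon$. ∎

**Lemma 3.** *Let $v$ be elementary. Let $f$ have positive regular flow on every shortest route, and demands with $\sum_wr_wv(w)>0$. Let $\Delta$ be a signed two-class flow with $f^a+\Delta^a\ge0$, whose load $u$ satisfies $\langle v,u\rangle\neq0$. Then there are delays, a number $\delta>0$ and a rerouting $k$ of regular vehicles such that $f$ and $f'=f+\delta(\Delta+k)$ are equilibria, and $\sum_wr_w\big(e_w(f')-e_w(f)\big)$ has the sign of $\langle v,u\rangle$.*

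*Proof.* Choose $\eta$ so that $\sum_wr_wv^\eta(u)(w)$ has this sign. Take $k=k^\eta(u)$, choose $\delta$ so small that $f'\ge0$, and apply Lemma 2. ∎

**Proposition 4.** *Let $(G,\mu)$ be weakly safe, and let $v$ be an elementary tension of any configuration.*

1. *If $v(w)>0$ for some $w$, then $(gv)(p)\ge0$ for every shortest route with $v(p)\ge0$.*
2. *If $v$ is mixed, then $g$ is constant on the support of $v$.*
3. *If $v$ is mixed and $(G,\mu)$ is strongly safe, then this constant is zero.*

*Proof.* We first claim that every route flow $x\ge0$ satisfies
$$\langle v,x\rangle\,\langle gv,x\rangle\ge0.\tag{1}$$
Suppose not. By continuity, we may assume that $x$ is positive on all shortest routes. Let $u^\delta=-gx/(1-\delta g)$. By Lemma 1, we can fix $\eta$ with $\langle v^\eta(u^0),x\rangle>0$. For small $\delta>0$, we then have
$$\langle v^\eta(u^\delta),x\rangle>0\qquad\text{and}\qquad y:=x+\delta k^\eta(u^\delta)\ge0 .$$
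Let $f'$ be the proportional flow with total $y$ and fraction $\delta$. Its load differs from that of the regular flow $x$ by
$$(1-\delta g)y-x=\delta(1-\delta g)\big(u^\delta+k^\eta(u^\delta)\big).$$
This vector has the signs of $v^\eta(u^\delta)$. Lemma 2 gives delays with $J(f')-J^o=\varepsilon\langle v^\eta(u^\delta),x\rangle>0$, contradicting weak safety.

For part 1, apply (1) to one unit of flow on $p$ plus a vanishing amount on a shortest route of $w$.

For part 2, the hyperplane $\langle v,x\rangle=0$ meets the open orthant of route flows. The form $\langle gv,x\rangle$ vanishes on this intersection, since otherwise a small perturbation would violate (1). It is therefore a multiple of $\langle v,x\rangle$, and so $gv$ is a tension. As $v$ is elementary, $gv=\theta v$ for a constant $\theta$.

For part 3, suppose that $\theta>0$. Take a positive regular flow with $\sum_wr_wv(w)>0$ and a shortest route $p$ with $v(p)<0$. Let $\Delta$ replace one regular unit on $p$ by an autonomous unit. Then $\langle v,u\rangle=-\theta v(p)>0$, and Lemma 3 contradicts strong safety. ∎

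## 5 Networks with a Single O/D Pair

### 5.1 Bonds and Alternating Sums

In this subsection we assume only that all O/D pairs have the same origin $o$.

**Definition 2.** A *bond* is a partition $(S,T)$ of the nodes into two connected sets, with $o\in S$ and at least one destination in $T$. Links from $S$ to $T$ are *forward*, and links from $T$ to $S$ are *backward*. The *alternating sum* of a link vector $y$ along a route $p$ is
$$\sigma_y(p,S)=\sum_{l\in p\text{ forward}}y_l-\sum_{l\in p\text{ backward}}y_l .$$

The *net load* of a flow on a bond is its total load on forward links minus its total load on backward links. The next lemma adapts the comparison of distance labels used for single-class flows in [18].

**Lemma 4.** *Let $f,f'$ be equilibria for the same delays and arbitrary demands. Suppose that $e_w(f')>e_w(f)$ for a pair $w=(o,d)$ that has positive demand in at least one of them. Then $f'$ has a strictly larger net load than $f$ on some bond.*

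*Proof.* Let $\pi,\pi'$ be the distances from $o$ under the two flows, and let $\phi=\pi'-\pi$. Then $\phi(o)=0<\phi(d)$. Let $S_0$ be the component of $o$ in the subgraph induced by $\{\phi\le0\}$. Let $T$ be the component of $d$ in $G-S_0$, and let $S=N\setminus T$.

Every other component of $G-S_0$ is adjacent to $S_0$, so $(S,T)$ is a bond. Each crossing link has $\phi\le0$ at its end in $S$ and $\phi>0$ at its end in $T$.

A link with positive load lies on a shortest route. Hence a forward link $l=(i,j)$ with $z_l>0$ satisfies
$$e_l(z'_l)\ge\pi'(j)-\pi'(i)>\pi(j)-\pi(i)=e_l(z_l).$$
Thus $z'_l>z_l$ on every forward link, unless both loads vanish. In the same way, a backward link with $z'_l>0$ has $e_l(z_l')<e_l(z_l)$, so $z_l'\le z_l$ on every backward link. Since $w$ has positive demand, some forward link is used by one of the flows. ∎

The converse direction uses the $st$-numbering construction [19].

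**Lemma 5.** *Let $G$ be acyclic or two-way, and let $p$ be a route. The nodes can be numbered so that $p$ is increasing, every node lies on an increasing route, and any two adjacent nodes are joined by an increasing link.*

*Give each increasing link the difference of its end numbers as its length, and give the other links any positive lengths. For any bond, let $v^S$ be $1$ on increasing forward links, $-1$ on increasing backward links, and $0$ elsewhere. Then the shortest routes are the increasing ones, and $v^S$ is an elementary tension when all pairs are chosen.*

*Proof.* If $G$ is acyclic, use a topological order.

If $G$ is two-way, append an auxiliary node $d^*$ to every route, and list the nodes of $p$ followed by $d^*$. While some node is unlisted, take a route through it. The node is interior to a subpath with listed ends and unlisted interior. Insert this interior just after the earlier end, ordered toward the later end. Throughout, every listed node other than $o$ has an earlier neighbor, and every listed node other than $d^*$ has a later neighbor. The final list gives the numbering.

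The length of a route is at least the difference of its end numbers, with equality exactly for increasing routes. The value of $v^S$ on such a route is $1$ if the route ends in $T$ and $0$ otherwise. So $v^S$ is a tension.

Two increasing paths from $o$ to the same node have a common extension to a destination. Consequently, on increasing links every tension is a difference of node potentials. If the tension is supported within the support of $v^S$, its potential is constant on each of the connected sets $S$ and $T$. It is then a multiple of $v^S$. ∎

### 5.2 The Worth of an Autonomous Vehicle

Now let there be one O/D pair. Define
$$\rho_-=\min\sigma_\mu(p,S),\qquad\rho_+=\max\sigma_\mu(p,S),$$
over all routes and bonds. A route has one more forward link than backward links, so $\sigma_\mu=1-\sigma_g$. In a homogeneous network $\rho_-=\rho_+=\mu$, and the bounds below reduce to Proposition 2.

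**Theorem 1.** *In any network with a single O/D pair, every equilibrium satisfies*
$$r\,\tilde e\big((1-\alpha+\alpha\rho_-)r\big)\le J(f)\le r\,\tilde e\big((1-\alpha+\alpha\rho_+)r\big).\tag{2}$$
*If $G$ is acyclic or two-way, both constants are optimal for $(G,\mu)$. That is, if $\rho_+$ is decreased or $\rho_-$ is increased, then (2) fails for some delays, demand, fraction and equilibrium.*

*Proof.* Assume $r>0$ and put $R_\pm=(1-\alpha+\alpha\rho_\pm)r$. On every bond, the net load of $f$ is
$$(1-\alpha)r+\sum_pf_p^a\,\sigma_\mu(p,S)\in[R_-,R_+].$$
A regular flow of demand $R$ has net load $R$ on every bond. Applying Lemma 4 to $f$ and a regular equilibrium of demand $\max\{R_+,0\}$ gives the upper bound. The lower bound follows in the same way if $R_->0$, and is trivial otherwise.

For optimality, fix a route $p$, a bond and a number $\rho\ne\sigma_\mu(p,S)$. Use the configuration of Lemma 5 and a regular flow of demand $R$ that is positive on all increasing routes. Let $\Delta$ add one autonomous unit to $p$ and remove $\rho$ regular units from it. Its load satisfies $\langle v^S,u\rangle=\sigma_\mu(p,S)-\rho$.

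Lemma 3 gives an equilibrium $f'$ with regular demand $R-\delta\rho$ and autonomous demand $\delta$. Its parameters satisfy $(1-\alpha+\alpha\rho)r=R$, and $J(f')-r\tilde e(R)$ has the sign of $\sigma_\mu(p,S)-\rho$. Choosing $p$ and $S$ to attain $\rho_+$ or $\rho_-$ finishes the proof. ∎

**Corollary 1.** *Let $G$ be acyclic or two-way, with a single O/D pair.*

1. *$(G,\mu)$ is safe if and only if $\rho_+\le1$.*
2. *Adding autonomous vehicles to fully regular traffic, without removing any vehicle, can strictly reduce the travel delay if and only if $\rho_-<0$.*
3. *Let $\nu$ be the largest number of backward links of a route on a bond, and let $0\le g_-\le g_+<1$. All choices of gains in $[g_-,g_+]$ are safe if and only if $\nu g_+\le(\nu+1)g_-$.*
4. *Social delay is unique for all delays, demands and fractions if and only if, in each block, the links that lie on routes have the same $\mu_l$.*

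*Proof.* Parts 1 and 2 follow from Theorem 1 by comparing $\rho_+$ with $1$ and $\rho_-$ with $0$. In part 3, the least possible value of $\sigma_g$ is $(\nu+1)g_--\nu g_+$.

In part 4, sufficiency follows by applying (2) to each block. For necessity, take a numbering from Lemma 5. Apply Lemma 3 with $\Delta$ moving autonomous flow between two increasing routes $p$ and $q$. Uniqueness forces $\sigma_\mu(p,S)=\sigma_\mu(q,S)$ on every bond.

Each nonempty proper initial segment of the numbering defines a bond that increasing routes cross once. All increasing links leaving that segment therefore have the same $\mu_l$. Two consecutive segments share such a link, unless the node by which they differ separates the earlier nodes from the later ones. So $\mu$ is constant on the increasing links of each block. The constant does not depend on the numbering, because the links leaving the entry node of a block are always increasing. Every route is increasing in some numbering, which completes the proof. ∎

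**Example 1.** Consider the directed Wheatstone network from $A$ to $D$ with links $1=AB$, $2=BD$, $3=AC$, $4=CD$ and $5=BC$. Its alternating sums are the five numbers $\mu_l$ and $\mu_1-\mu_5+\mu_4$. It is safe exactly when
$$g_5\le g_1+g_4 .$$
This separates two heterogeneous examples of [3]. In Example 2 there, $\mu_1-\mu_5+\mu_4=11/12$, so no delays or demand can give $J(f)>J^o$. In Example 4 there, the sum is $1.3$.

Part 2 of Corollary 1 describes a paradox that cannot occur with one class of vehicles and one O/D pair. Let $\mu_1=\mu_4=1/3$ and $\mu_5=1$. Give links $1,4,5$ the delay $1+10z$ and links $2,3$ the delay $89+z$. Nine regular units split equally among the three routes and have delay $153$. Now add $1.86$ autonomous units on $ABCD$. With $3.8$ regular units on each outer route and $1.4$ on $ABCD$, all routes have delay $152$.

### 5.3 Complexity of the Criterion

**Theorem 2.** *Deciding safety is coNP-complete for acyclic networks with one O/D pair, even if $\mu$ takes only two rational values in $[1/2,1]$.*

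*Proof.* A route and a bond with $\sigma_\mu>1$ certify that a network is unsafe. For hardness, we reduce from satisfiability of formulas whose clauses are each all positive or all negative, which is NP-complete [20]. The construction is in the spirit of the reduction for disjoint connected subgraphs in [21].

By repeating clauses, assume that there are $n\ge1$ positive clauses $s_j$ and $n$ negative clauses $t_j$. Create nodes $o$ and $d$, and a node for each clause and each variable. Each variable has a link from $o$, a link to $d$, and a link to every clause containing it. Add the route
$$o\to t_1\to s_1\to t_2\to\cdots\to t_n\to s_n\to d .$$
Mark the $n+1$ links of this route that leave $o,s_1,\dots,s_n$. Let $\mu_l=\frac12+\frac1{2n}$ on marked links and $\mu_l=\frac12$ elsewhere.

An alternating sum exceeds $1$ exactly when all marked links lie on the route and are forward. Thus the network is unsafe exactly when some bond has every $s_j$ in $S$ and every $t_j$ in $T$. Such a partition has connected sides exactly when each $s_j$ contains a variable in $S$ and each $t_j$ contains a variable in $T$. This says that setting the variables in $S$ to true and the others to false satisfies the formula. ∎

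## 6 Networks with Multiple O/D Pairs

### 6.1 A Common Origin

**Theorem 3.** *Let $G$ be acyclic or two-way, and let all O/D pairs have the same origin. The following are equivalent.*

1. *$\sigma_g(p,S)\ge0$ for every route and every bond.*
2. *For all delays, demands, fraction vectors and equilibria, $e_w(f)\le e_w^o$ whenever $r_w>0$.*
3. *$(G,\mu)$ is weakly safe.*

*In particular, the three notions of safety coincide for these networks.*

*Proof.* The net number of vehicles crossing a bond is the total demand destined for $T$. The net load of $f$ minus that of the equilibrium without autonomy is therefore $-\sum_pf^a_p\sigma_g(p,S)$. Under condition 1 this is nonpositive on every bond, and Lemma 4 gives condition 2.

Condition 2 implies strong safety, and hence condition 3.

Under condition 3, apply Lemma 5 to a route $p$ and a bond. The values $v^S(w)$ are $0$ or $1$, and at least one is $1$. Proposition 4(1) gives $\sigma_g(p,S)=(gv^S)(p)\ge0$. ∎

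Reversing all links gives the theorem for a common destination. We can also decide whether each *further* increase of autonomy is harmless. Since social delay need not be unique, we follow the proportional equilibrium.

**Corollary 2.** *In the setting of Theorem 3, the social delay of the proportional equilibrium is nonincreasing in $\alpha$, for all delays and demands, if and only if $\sigma_{g/(1-\alpha_0g)}(p,S)\ge0$ for all routes, bonds and $\alpha_0\in[0,1)$.*

*Proof.* Put $\hat g=(1-\alpha_0)g/(1-\alpha_0g)$ and $\hat\alpha=(\alpha-\alpha_0)/(1-\alpha_0)$. Then
$$1-\alpha g=(1-\alpha_0g)(1-\hat\alpha\hat g).$$
Absorb the first factor into the capacities $m_l$. The statement that no $\alpha\ge\alpha_0$ is ever worse than $\alpha_0$ becomes weak safety for the gains $\hat g$. Now apply Theorem 3. ∎

### 6.2 Round Trips

We now allow arbitrary origins and destinations, assuming that $(o,d)\in W$ implies $(d,o)\in W$. The two demands need not be equal. Call a block *simple* if it has only one terminal pair and is series–parallel for that pair. Call it *homogeneous* if all its links have the same $\mu_l$.

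**Theorem 4.** *Let $G$ be two-way, and let $W$ be closed under reversal.*

1. *$(G,\mu)$ is safe if and only if every block is simple or homogeneous. The same condition characterizes weak safety.*
2. *$(G,\mu)$ is strongly safe if and only if every block is simple or has $\mu_l=1$ on all links.*

With one O/D pair, Corollary 1(3) shows that sufficiently small differences between positive gains are harmless. Theorem 4 says that return trips remove this tolerance entirely, except in simple blocks.

Necessity rests on two lemmas about a fixed block. For each ordered terminal pair that we need, we choose one O/D pair inducing it. By Section 2.3, a vector supported in the block is an elementary tension of the network exactly when it is one of the block. So Proposition 4 applies within the block.

We use the following conventions. To *keep* certain links means to make all other links of the block too long to lie on a shortest route. The symbol $XY$ denotes a subdivided edge, directed from $X$ to $Y$. Putting a value on $XY$ means putting it on one arbitrarily chosen link of $XY$. Unspecified values are zero. An *ear* of a subgraph is a path with two distinct ends in the subgraph, whose roads and interior nodes are outside it. In a 2-connected graph, every road outside a subgraph with at least two nodes lies on an ear.

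**Lemma 6.** *In the setting of Theorem 4, let $(G,\mu)$ be weakly safe. A block containing a Wheatstone for one of its terminal pairs $\{s,t\}$ is homogeneous and supports a mixed elementary tension.*

*Proof.* All configurations below use the pairs $(s,t)$ and $(t,s)$. Let $F$ be the Wheatstone without its stems, and let $F^+$ include them.

*Step 1: the gain is constant on any such $F$.* Keep both directions of the stems and all directed edges of $F$ except $CB$. Give $AB,BC,CD,DB,CA$ length $1$, and give $AC,BD,DC,BA$ length $2$. The shortest routes cross $F$ along
$$ABD,\ ACD,\ ABCD\qquad\text{and}\qquad DBA,\ DCA,\ DBCA .$$
Let $v^0$ be $1$ on $AB,CD$ and $-1$ on $BC,BA,DC$. Its value is $1$ on the first three routes and $-1$ on the last three. The equalities among these routes determine all five entries from any one of them. So $v^0$ is a mixed elementary tension.

By Proposition 4(2), $g$ is constant on $AB,CD,BC,BA,DC$. Exchanging $A$ with $D$ and $s$ with $t$ shows that it is constant on $DB,CA,BC,BD,AC$. Exchanging $B$ with $C$ in the first list shows that it is constant on $AC,BD,CB,CA,DB$. These lists overlap and cover $F$. Call the common value $\theta$.

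*Step 2: $g=\theta$ on every ear $E$ of $F^+$ whose ends are not on the same stem.* After contracting the stems, the ends of $E$ are distinct nodes of $F$. Consider the bonds of $F$ that cut one road from each of $AB,BC,CD$, or one road from each of $AC,BC,BD$.

One of these bonds separates the two ends. This is clear if the ends lie on a common subdivided edge, or are $A$ and $D$. Otherwise, one end is interior to a subdivided edge that does not contain the other. We can then place it on either side by choosing where to cut that edge.

Cutting any chosen road of $E$ as well gives an $s$–$t$ bond $(S,T)$ of $F^+\cup E$. One of the routes through $ABCD$ or $ACBD$ crosses this bond backward. Apply Lemma 5 to that route in $F^+\cup E$. Keep the increasing links and the links inside $S$ or inside $T$.

A kept route from $t$ to $s$ exists: travel inside $T$, take the backward link, and continue inside $S$. The vector $v^S$ has value $-1$ on every kept route from $t$ to $s$. It is therefore a mixed tension, and it is elementary by Lemma 5. Its support contains links of $F$ and one link of the chosen road, so this link has gain $\theta$. Reversing the configuration handles the opposite link.

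*Step 3: $g=\theta$ on the stems.* Consider the 2-connected subgraphs $K\supseteq F$ on which $g=\theta$, and which meet the stems exactly in a subpath from some $A'$ to $A$ and a subpath from $D$ to some $D'$. The graph $F$ qualifies. Take a maximal $K$. By symmetry, it suffices to show that $A'=s$.

Suppose not. Since $A'$ is not a cut node of the block, there is a path $E$ from a node $i$ before $A'$ on the first stem to a node $j\ne A'$ of $K$ or of the second stem. We may assume that its interior avoids $K$ and both stems. Let $P$ be the part of the first stem from $i$ to $A'$.

Suppose first that $j\in K\setminus\{D'\}$. As $K$ is 2-connected, it contains paths from $A'$ and from $j$ to $D'$ that meet only at $D'$. It also contains a path joining these two and avoiding $D'$, and we take a shortest one. Together with $P$ and $E$, the three paths form a Wheatstone with ends $i$ and $D'$, whose stems are parts of the old stems. It shares roads with $K$, so Step 1 gives $g=\theta$ on $P\cup E$. This contradicts maximality.

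Otherwise, $j$ lies on the second stem, at or after $D'$. Step 2 gives $g=\theta$ on $E$. Let $l$ be any stem link directed from $s$ toward $t$, between $i$ and $A$ or between $D$ and $j$. Let $\chi_l$ be its indicator vector.

Use the configuration of Step 1, and also keep $E$, directed from $i$ to $j$. Choose its length so that it gives a fourth shortest $s$–$t$ route. No route from $t$ to $s$ uses $E$, because it visits $j$ first. The vector $\chi_l-v^0$ is a tension, with value $0$ for $(s,t)$ and $1$ for $(t,s)$. It is elementary: the equalities in Step 1 determine its part in $F$ up to scale, and the fourth route determines its entry on $l$. Proposition 4(1) gives $g_l\ge\theta$.

Next, discard all links of $F$ except those of $AB,BC,CD,DB,CA$. The crossings of $F$ that remain are $ABCD$ and $DBCA$. For a link $l'$ of $BC$, the vector $\chi_{l'}-\chi_l$ is an elementary tension, with value $0$ for $(s,t)$ and $1$ for $(t,s)$. Proposition 4(1) gives $\theta\ge g_l$.

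Thus $g_l=\theta$, and exchanging $s$ with $t$ handles the opposite links. Adding $P$, $E$ and the stem from $D'$ to $j$ enlarges $K$, again a contradiction.

*Step 4: the remaining roads.* Each lies on an ear of $F^+$. If the ends of the ear are not on the same stem, use Step 2. If they are, reroute that stem through the ear and use Step 3. ∎

The tensions in the next proof are modeled on Fisk's three-link example [22].

**Lemma 7.** *In the setting of Theorem 4, let $(G,\mu)$ be weakly safe. A block with two distinct terminal pairs is homogeneous and supports a mixed elementary tension.*

*Proof.* Let the pairs be $\{s,t\}$ and $\{s',t'\}$. The block has at least three nodes, so it is 2-connected. By Lemma 6, we may assume that it has no Wheatstone for either pair. This implies:

$(*)$ If a cycle contains one of the two pairs, the ends of any ear lie on a common closed arc between the nodes of that pair.

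We first find a cycle through all the terminals. Start with a cycle through $s$ and $t$. If $s'$ is missing, it lies on an ear. By $(*)$, we can substitute this ear for the arc between its ends without losing $s$ or $t$. Repeat with $t'$. This loses $s'$ only if $s'$ is interior to the removed arc. In that case, the arc and the ear form a cycle through $s'$ and $t'$, and the rest of the old cycle is an ear violating $(*)$. So the required cycle exists.

*Case 1: the terminals appear in the order $A,B,C,D$, all distinct, and the pairs are $\{A,C\}$ and $\{B,D\}$.* Keep the cycle, give each of its eight directed arcs length $1$, and choose all four ordered pairs. Put $1$ on $AB,AD$ and $-1$ on $BA,DA$. On this support, the conditions for a tension are
$$v_{AB}=v_{AD},\qquad v_{BA}=v_{DA},\qquad v_{BA}+v_{AD}=0=v_{DA}+v_{AB}.$$
The vector is therefore an elementary tension. It is mixed, since $v(A,C)=1$ and $v(C,A)=-1$. Applying Proposition 4(2) and rotating the labels shows that $g$ is constant on the cycle.

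By $(*)$ for both pairs, every ear has its ends on one of the four closed arcs. Substituting the ear gives another cycle of the same type that shares roads with the first. Hence $g$ has the same value on the ear.

*Case 2: the order is $A,B,C,D$ and the pairs are $\{A,B\}$ and $\{C,D\}$.* We allow $B=C$ or $D=A$, but not both. Keep the directed cycle $ADCBA$ and the arcs $AB$ and $CD$. Choose lengths so that $AB$ is as long as $ADCB$, and $CD$ is as long as $CBAD$. Choose the pairs $(A,B)$, $(C,D)$ and $(B,A)$. The last has only the kept route $BA$.

Let $l$ be any link of $AD$ or $CB$. Put $1$ on $l$ and on $AB$, and put $-1$ on $BA$. The conditions for a tension on this support are $v_{AB}=v_l$ and $v_l+v_{BA}=0$. So the vector is an elementary tension, and it is mixed because $v(A,B)=1$ and $v(B,A)=-1$.

Thus $g$ is constant on $AB,BA,AD,CB$. Relabeling $(A,B,C,D)$ as $(B,A,D,C)$ and as $(C,D,A,B)$ shows that $g$ has one value $\theta$ on the whole cycle.

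Ears with both ends on one of the four closed arcs are handled as in Case 1. By $(*)$, any other ear $E$ joins a node $i$ of the arc $AD$ to a node $j$ of the arc $CB$, with $(i,j)\ne(D,C)$. Keep also $E$, directed from $i$ to $j$, with the length of the path $i\to D\to C\to j$. This adds one shortest route for $(A,B)$ and no route for the other two pairs.

Choose $l$ between $i$ and $D$ or between $C$ and $j$, and extend the tension above by putting $1$ on $E$. The new route imposes $v_E=v_{AB}$, so the extension is again a mixed elementary tension. Hence $g=\theta$ on $E$ in this direction. The relabeling $(B,A,D,C)$ handles the other direction. ∎

*Proof of Theorem 4.* Suppose that $(G,\mu)$ is weakly safe. A block that is not simple satisfies the hypothesis of Lemma 6 or Lemma 7, by Proposition 3. It is therefore homogeneous. Under strong safety, Proposition 4(3) forces its common gain to be zero.

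For sufficiency, we treat each block separately. In a simple block with terminals $s,t$, Proposition 3 shows that the two directions of travel use disjoint sets of links. They form two independent games with one O/D pair each.

No $s$–$t$ route crosses a bond backward. Otherwise, a path inside $S$, the same road and a path inside $T$ would form an $s$–$t$ route using that road in the opposite direction. Hence $\rho_+\le1$ in both games. By Theorem 1, delay does not increase in the block, whatever the fractions are.

In a block with $\mu\equiv1$, the two classes are interchangeable and social delay is unchanged.

It remains to treat a homogeneous block under a common fraction. We combine the auxiliary game of [3] with the standard monotonicity inequality (see [9]). Let $J$ and $J^o$ refer to the block, and put $\tau=1-\alpha+\alpha\mu$. We may assume $\tau<1$.

The flow $f^r+\mu f^a$ is a single-class equilibrium for $\tau$ times the original demands, with link flows $z$. Let $x$ be the equilibrium without autonomy. The equilibrium conditions give
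$$\langle e(x),x\rangle=J^o,\quad\langle e(x),z\rangle\ge\tau J^o,\quad\langle e(z),z\rangle=\tau J,\quad\langle e(z),x\rangle\ge J .$$
Since the delays are increasing,
$$0\le\langle e(x)-e(z),\,x-z\rangle\le(1-\tau)(J^o-J).$$
Thus $J\le J^o$. Summing over the blocks completes the proof. ∎

The condition in Theorem 4(1) is preserved when $g$ is replaced by the gains $\hat g$ from the proof of Corollary 2. In the setting of Theorem 4, it is therefore also equivalent to the social delay of the proportional equilibrium being nonincreasing in $\alpha$ for all delays and demands.

## 7 Conclusion and Future Work

We characterized when autonomy is guaranteed not to increase social delay in two settings. In acyclic or two-way networks with a common origin, the gains on the backward crossings of a bond by a route must not exceed those on its forward crossings. In two-way networks with round trips, every block must be homogeneous, or series–parallel with a single terminal pair. In both settings, failure of the condition produces a paradox at the proportional equilibrium, so it does not require the two classes to separate onto different routes.

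These guarantees range over all delays and demands, and an unsafe network may still benefit from autonomy at its actual parameters. Two cases remain open. For directed networks that are neither acyclic nor two-way, the bounds (2) hold, but we have not determined the optimal constants. For O/D sets with no common origin, no common destination and no symmetry under reversal, Proposition 4 gives necessary conditions, and we do not know an exact criterion.
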